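# Occupation Invariants of Infinite Mass: A Proof Rule and an Exactness Test for Communicating Counter Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of a probabilistic loop can be read off its occupation measure, the least solution of a linear fixed point equation. Existing rules for occupation invariants certify a solution only if it has finite mass, which confines them to loops with finite expected runtime. We show that, for arbitrary loops, finite mass can be relaxed to quadratic growth, provided that the inward flow is matched by short cycles. We then consider loops with bounded increments and rectangular guards whose running states communicate along short paths. For these we give a decidable, necessary and sufficient condition for a rational solution to be the occupation measure. It needs neither termination nor a coefficientwise positivity check. It covers all rational solutions if at most two variables are unbounded. For any number of variables, it covers those whose poles in the closed unit polydisc come from univariate factors. Without communication, exactness is undecidable already for two counters.

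## 1 Introduction

A probabilistic program denotes a map from input distributions to output subdistributions [5]. *Exact inference* asks for the value of this map at a given input. The hard case is a loop.

**Loops and Occupation Invariants.** Let $C=\mathtt{while}(\varphi)\{C_0\}$ and let $g$ be an initial measure. The *occupation measure* $\mathrm{OM}$ records how often, in expectation, each state is seen at the loop head. It is the least nonnegative solution of

$$I=g+\mathbf{pm}[\![C_0]\!]([\varphi]\cdot I),\tag{†}$$

where $\mathbf{pm}$ is the posterior measure transformer. Its exit part $[\neg\varphi]\cdot\mathrm{OM}$ is the posterior of $C$.

Haase et al. [1], building on [4], search for solutions of (†) among rational generating functions. As (†) may have many solutions, they need a proof rule: a superinvariant of *finite mass*, whose exit part has the mass of $g$, gives the exact posterior [1, Theorem 6]. Yang et al. [2] extend this to absolutely summable signed solutions, and Ma et al. [3] to all inputs at once. In all three works the certificate implies finite expected runtime.

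**Infinite Mass: Two Examples.** Start the following loop with all variables zero.

```
while (y = 0) {
  execute one of these four lines, each with probability 1/4:
    x1 := x1 + 1
    x2 := x2 + 1
    if (x1 > 0) { x1 := x1 - 1 } else if (x2 = 0) { y := y + 1 }
    if (x2 > 0) { x2 := x2 - 1 } else { x1 := x1 + 1 }
}
```

*Program 1. A walk in the quadrant that is pushed outwards along one axis.*

For comparison, let Program 2 increment or decrement one of three counters, with six equally likely moves. Decrementing a zero has no effect, except that decrementing $x_1$ at the origin increments $y$ and ends the loop. The series

$$I_1=\frac{2}{(1-X_1)(1-X_2)}+\frac Y2,\qquad I_2=\frac{6}{(1-X_1)(1-X_2)(1-X_3)}+Y$$

solve (†) for Programs 1 and 2, respectively. Both have infinite mass, and only $I_2$ has exit mass $1$. Nevertheless $I_1$ is exact, so Program 1 terminates with probability $1/2$. By Pólya's theorem [6], $I_2$ is not exact.

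**Our Goal.** We want to make this distinction from the closed form alone.

> **Problem statement:** Given a loop and a rational solution of (†), possibly signed and of infinite mass, decide whether it is the occupation measure.

**Counting Poles.** A finite-mass rational invariant has no pole at $(1,\dots,1)$. Suppose instead that its only poles in the closed unit polydisc are simple factors $1-X_i$, with a numerator that is positive at $(1,\dots,1)$. For communicating counter loops (Section 4), such an invariant is exact if and only if there are *at most two* of these factors and its exit part is summable with mass *at most* that of $g$. The general criterion refines this statement.

**Contributions.**

1. For arbitrary loops, including nested and diverging ones, we prove an exactness rule for invariants of quadratic growth whose descents are matched by short cycles (Theorem 1). It contains the exactness rules of [1] and [2]. The exponent two is optimal.
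2. For communicating counter loops, we characterize the rational invariants that equal the occupation measure (Theorem 2, our main result). With three or more counters, necessity assumes that the invariant is *split*, as every finite-mass rational measure is.
3. The criterion is decidable. It gives a synthesis procedure for these loops that succeeds exactly when the occupation measure is split (Theorem 3).
4. Without communication, exactness is undecidable for two counters (Proposition 1).

**Outline.** Section 2 fixes notation. Section 3 proves the general rule, Section 4 presents the criterion, and Section 5 treats synthesis. Sections 6 and 7 discuss related work and conclude. Appendix A proves Theorem 2.

## 2 Preliminaries

### 2.1 Loops and Occupation Measures

We use the language pGCL and its semantics from [1]. The state space is $S=\mathbb N^d$, with maximum norm $\|\cdot\|$. The *running states* $R$ satisfy $\varphi$, and the others form the set $E$ of *exit states*. For $s\in R$, let $Q(s,t)$ be the probability that $C_0$ leads from $s$ to $t$. For $s\in E$, put $Q(s,t)=0$. For real functions $M,\chi$ on $S$ we write

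$$(MQ)(t)=\sum_sM(s)Q(s,t),\qquad \langle M,\chi\rangle=\sum_sM(s)\chi(s),\qquad \Delta\chi(s)=\sum_tQ(s,t)(\chi(t)-\chi(s)).$$

Further, $\operatorname{mass}(M)=\langle M,1\rangle$, and $M^\pm$ are the positive and negative parts. *Summable* means absolutely summable.

The initial measure $g\ge0$ always has finite mass. We have $\mathrm{OM}=\sum_kgQ^k$ and $\mathbf{pm}[\![C]\!](g)=[\neg\varphi]\cdot\mathrm{OM}$ [1]. An *invariant* is a function $I\colon S\to\mathbb R$ with $I=g+IQ$, the sums converging absolutely. Invariants may be signed. Every nonnegative invariant dominates $\mathrm{OM}$.

**Lemma 1.** *Let $P$ be a substochastic matrix and let $M\ge0$ be summable with $M\le MP$. Then $M=MP$, and $M$ vanishes at every state with row sum below $1$. This applies to $M=I^-$ if $I\ge IP$ and $I^-$ is summable.*

*Proof.* The first claim follows by comparing the masses of $M$ and $MP$. For the second, $-I\le-IP\le I^-P$. ∎

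### 2.2 Generating Functions

We identify $M$ with the series $\sum_sM(s)X^s$. A rational series is *stable* if its reduced denominator has no zero in the closed unit polydisc. A reduced denominator cannot vanish where the function is holomorphic, so stability is equivalent to exponential decay of the coefficients.

A nonnegative rational series $F$ of finite mass is stable (cf. [2, Theorem 18]). Indeed, substituting $t$ for all indeterminates gives a rational function that is bounded on the unit disc. Its coefficients decay exponentially, hence so do those of $F$.

**Definition 1 (Split Series).** A series is *split* if it equals $F/(p_1(X_1)\cdots p_d(X_d))$ with $F$ stable and univariate polynomials $p_i$, $p_i(0)\ne0$.

If every $p_i$ is a power of $1-X_i$, then Taylor expansion at $X_i=1$, one variable at a time, gives a unique finite *expansion*

$$\sum_{m\in\mathbb N^d}\frac{F_m}{\prod_i(1-X_i)^{m_i}},\tag{1}$$

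where $F_m$ is stable and does not involve $X_i$ if $m_i>0$. The *order* of the expansion is the largest $\sum_im_i$ with $F_m\ne0$.

## 3 Occupation Invariants of Quadratic Growth

A nonnegative invariant can overestimate the posterior because it contains mass that arrives from infinity. We rule this out by a condition on its flow.

**Definition 2 (Matched Descents).** The *flow* of a measure $I\ge0$ is $J(s,t)=I(s)Q(s,t)$. A *height* is a function $\ell\colon S\to[0,\infty)$ with $|\ell(s)-\ell(t)|\le1$ whenever $J(s,t)>0$. The descents of $J$ are *matched* if there are directed cycles $\gamma$ of uniformly bounded length and weights $\theta_\gamma>0$ such that

$$J':=J-\sum_\gamma\theta_\gamma\mathbf 1_\gamma\ \ge0\qquad\text{and}\qquad\sum_{\ell(t)<\ell(s)}J'(s,t)<\infty .$$

**Theorem 1 (Proof Rule for Quadratic Growth).** *Let $C$ be any pGCL loop and $I$ an invariant with $I^-$ summable. Suppose that the flow of $I^+$ has a height $\ell$ such that*

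1. *$I^+(\{\ell\le n\})=O(n^2)$, and*
2. *its descents are matched.*

*Then $\mathbf{pm}[\![C]\!](g)=[\neg\varphi]\cdot I$.*

For summable $I$, take $\ell=0$ and no cycles. This gives the exactness statement of [2, Theorem 11]. It also gives [1, Theorem 6], whose hypotheses force $g+IQ$ and $I$ to have equal finite mass, and hence to coincide.

The proof uses the following inequality.

**Lemma 2.** *Let $I\ge0$ be an invariant with flow $J$. Put $u=1-\mathrm{OM}/I$ where $I>0$, and $u=0$ elsewhere. If $\psi\colon S\to[0,1]$ and $\langle I,\psi\rangle<\infty$, then*

$$\sum_{t\in E}I(t)u(t)^2\psi(t)+\sum_{s,t}J(s,t)\psi(t)(u(s)-u(t))^2\ \le\ \langle u^2I,\Delta\psi\rangle .\tag{2}$$

*Proof.* The measure $uI=I-\mathrm{OM}$ is fixed by $Q$. Thus $\sum_sJ(s,t)u(s)=I(t)u(t)$, while $\sum_sJ(s,t)\le I(t)$. Expanding the square gives

$$I(t)u(t)^2+\sum_sJ(s,t)(u(s)-u(t))^2\le\sum_sJ(s,t)u(s)^2 .$$

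Multiply by $\psi(t)$ and sum over $t$. Then use $\sum_{s\in R}I(s)u(s)^2\psi(s)\ge\sum_{s,t}J(s,t)u(s)^2\psi(s)$. All sums are bounded by $\langle I,\psi\rangle$. ∎

*Proof (of Theorem 1).* By Lemma 1, $I^-$ is fixed by $Q$ and vanishes on $E$. So $I^+$ is an invariant with the same exit part, and we may assume $I\ge0$.

Let $\tau=1$ where $\ell\le n$, let $\tau=0$ where $\ell\ge n^2$, and let $\tau=2-\log\ell/\log n$ in between. Apply (2) with $\psi=\tau^2$. Its right side is $\sum J(s,t)u(s)^2(\psi(t)-\psi(s))$. The part $J'$ contributes at most $o(1)$, since only descents contribute positively.

Consider a cycle $\gamma$ of length at most $L$, and let $\varepsilon_\gamma$ be the oscillation of $\tau$ on it. The increments of $\psi$ around $\gamma$ sum to zero. We may therefore subtract from $u^2$ its value at one state of $\gamma$. Per unit weight, the cycle contributes at most

$$4L\varepsilon_\gamma\sum_{(s,t)\in\gamma}(\tau(t)+\varepsilon_\gamma)|u(s)-u(t)|\le\sum_{(s,t)\in\gamma}\Big(\psi(t)(u(s)-u(t))^2+8L^2\varepsilon_\gamma^2\Big).$$

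Sum with weights $\theta_\gamma$. The first terms are absorbed by the left side of (2). By Condition 1 and summation over dyadic ranges of $\ell$, the second terms total

$$O\Big(\sum_{n/2\le\ell(s)\le2n^2}\frac{I(s)}{\ell(s)^2\log^2n}\Big)=O(1/\log n).$$

Letting $n\to\infty$ gives $\sum_{t\in E}I(t)u(t)^2=0$. So $I=\mathrm{OM}$ on $E$. ∎

**Example 1.** For Program 1 and $I_1$, take $\ell=x_1+x_2$. Each descent has flow $1/2$ and is matched by a cycle of length two. Hence the posterior is $Y/2$.

**Example 2 (The Exponent Is Optimal).** Let $c_n=(n+1)^{1+\varepsilon}$ with $\varepsilon>0$. While $x>0$, move up or down with odds $c_x:c_{x-1}$, starting from $x=1$. Then $I(0)=1$ and $I(x)=c_{x-1}+c_x$ define an invariant of growth $O(n^{2+\varepsilon})$ with matched descents. Since $\sum1/c_n<\infty$, the walk is transient, and $I$ is not exact.

## 4 Exact Invariants of Counter Loops

Theorem 1 is only sufficient, and its user has to supply the height and the cycles. For the following loops we obtain an equivalence that needs no such input.

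**Definition 3 (Communicating Counter Loop).** A loop with loop-free body is a *counter loop* if there is $K\ge1$ such that

- an iteration changes each variable by at most $K$, and
- the guard and the law of the increment at $s$ depend only on $(\min(s_i,K))_i$.

Its *counters* are the variables that are unbounded on $R$. The loop is *communicating* if some transition leads to an exit state and there is $L$ such that every $s\in R$ can reach every $t\in R$ within $L\|s-t\|$ iterations.

Loops built from constant increments, decrements, probabilistic choices and rectangular guards are counter loops. Variables other than counters hold a finite control. Programs 1 and 2 are communicating. From now on, $g$ is rational and $g(R)>0$.

A *cell* is a class of states with the same vector $(\min(s_i,K))_i$. We have

$$MQ=\sum_{\text{cells }\sigma\subseteq R}M|_\sigma\cdot P_\sigma ,\tag{3}$$

where the Laurent polynomial $P_\sigma$ encodes the increments on $\sigma$. Restriction to a cell is computed from Taylor coefficients at $X_i=0$. So restriction and $Q$ preserve rational, stable and split series. On split series they create no new poles in the closed polydisc.

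**Definition 4 (Pole Graph).** Let the invariant $I$ have an expansion of order at most two. Write $F_i=F_{e_i}$ and $F_{ij}=F_{e_i+e_j}$ for $i\ne j$.

- The *pole graph* has a vertex $i$ if $1-X_i$ divides the reduced denominator of $I$, and an edge $\{i,j\}$ if $F_{ij}\ne0$.
- The *drift* of an edge $A$ is $\delta_A=\sum_yF_A(y)\,\delta(K,y)\in\mathbb R^d$. Here $\delta(s)=\sum_tQ(s,t)(t-s)$, and $(K,y)$ is the state with value $K$ on $A$ and $y$ elsewhere.
- For a connected component $\Gamma$, let $I_\Gamma$ be the sum of the terms of (1) with $\emptyset\ne\operatorname{supp}m\subseteq\Gamma$. With $TM=[\varphi]\cdot M-MQ$, put $\operatorname{flux}(\Gamma)=\operatorname{mass}(TI_\Gamma)$.

The flux is well defined if $[\neg\varphi]\cdot I$ is stable. In that case $TI=g-[\neg\varphi]\cdot I$ is stable. Poles from different components cannot cancel, so each $TI_\Gamma$ is stable too. Since $\operatorname{mass}(TF_0)=0$,

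$$\sum_\Gamma\operatorname{flux}(\Gamma)=\operatorname{mass}(g)-\operatorname{mass}([\neg\varphi]\cdot I).\tag{4}$$

**Theorem 2 (Exactness Criterion).** *Let $C$ be a communicating counter loop and $I$ a rational invariant, possibly signed. Then $I=\mathrm{OM}$ if all of the following hold:*

1. *$I$ has an expansion of order at most two in which no $(1-X_i)^2$ occurs.*
2. *$\operatorname{mass}(F_A)>0$ for every edge and every isolated vertex $A$ of the pole graph.*
3. *Some $w\in(0,\infty)^d$ satisfies $w\cdot\delta_A=0$ for all edges $A$.*
4. *$[\neg\varphi]\cdot I$ is stable, and $\operatorname{flux}(\Gamma)\ge0$ for every component $\Gamma$.*

*If $I$ is split, or if $C$ has at most two counters, these conditions are also necessary.*

The proof is in Appendix A. Condition 1 confines all but finitely much mass to neighbourhoods of coordinate axes and planes. Condition 2 replaces coefficientwise positivity by finitely many sign tests. Condition 3 says that the drifts in these planes conserve a weighted sum of the variables. Condition 4 forbids a net inflow from infinity.

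For $I\ge0$, the equality $I=\mathrm{OM}$ is equivalent to exactness of the posterior. Indeed, $I-\mathrm{OM}\ge0$ is fixed by $Q$, and every running state leads to an exit.

**Corollary 1 (Counting Poles).** *Let $I=G/\prod_{i\in A}(1-X_i)$ be an invariant of a communicating counter loop, with $A\ne\emptyset$, $G$ stable and $\operatorname{mass}(G)\ne0$. Then $I=\mathrm{OM}$ if and only if $|A|\le2$, $\operatorname{mass}(G)>0$, and $[\neg\varphi]\cdot I$ is stable with mass at most $\operatorname{mass}(g)$.*

*Proof.* The expansion has order $|A|$, and its top coefficient has the mass of $G$. For $|A|\le2$ there is one component, whose flux is given by (4). For $|A|=2$ and stable exit part, Lemma 4 in the appendix gives $\delta_A=0$, so Condition 3 holds. ∎

The corollary accepts $I_1$ and rejects $I_2$.

## 5 Invariant Synthesis

In this section all input data are real algebraic numbers. Communication is a promise, and the algorithms do not need the constant $L$.

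**Theorem 3 (Decidability and Synthesis).** *For communicating counter loops:*

1. *Conditions 1–4 are decidable for a given rational invariant. Hence $I=\mathrm{OM}$ is decidable if $I$ is split or there are at most two counters.*
2. *There is a procedure that halts exactly when $\mathrm{OM}$ is split, and then returns it. For two counters it halts exactly when $\mathrm{OM}$ is rational. For one counter it always halts.*

*Proof.* (1) Reduce $I$ and remove the factors $1-X_i$ from its denominator. Stability of the rest is a sentence of the first-order theory of the reals, which is decidable [19]. The expansion is computed by differentiation. Masses, drifts and fluxes are values of computable stable functions at $(1,\dots,1)$. Condition 3 is a linear program.

(2) Take templates of degree at most $k$ for the numerators and denominators of $F_0$, $F_i$ and $F_{ij}$. Require the denominators to be zero-free on the closed polydisc. By (3), invariance is a polynomial identity. Stability of the exit part says that its numerator is divisible by the factors $1-X_i$ of its denominator. So invariance and Conditions 1–4 form a first-order formula in the parameters.

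Decide these formulas for $k=0,1,\dots$, and return an algebraic solution of the first satisfiable one. By Theorem 2 every solution is $\mathrm{OM}$. A solution exists if $\mathrm{OM}$ is split, or if it is rational and there are at most two counters.

For one counter, $\mathrm{OM}$ is always rational, as in the classical matrix-geometric theory [20]. Let $\mathbf b$ be the vector of its generating functions on the unbounded running cells. Only finitely many running states lie outside these cells. So $\mathbf b(1-\mathsf P(X))$ is rational, where $\mathsf P$ is the matrix of increments for large counter values. Lemma 3 in the appendix gives $\det(1-\mathsf P(-1))\ne0$. Hence $\mathbf b$ is rational, and so is $\mathrm{OM}=g+\mathrm{OM}\,Q$. ∎

**Proposition 1 (Communication Is Needed).** *For deterministic counter loops with two counters and point-mass input, it is undecidable whether an invariant gives the exact posterior. This holds even for $\{0,1\}$-valued invariants with denominator $(1-X_1)(1-X_2)$ and exit mass $1$.*

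*Proof.* Halting is undecidable for reversible deterministic two-counter machines [17]. Let $\pi$ be the partial injective step function of such a machine, and $c_0$ its initial configuration. Delete the transition into $c_0$, if there is one. The run from $c_0$ is now finite exactly when the original run halts or returns to $c_0$. This is still undecidable, since simulation separates these two cases.

Add a direction bit, as in [18]. Map $(c,\pm)$ to $(\pi^{\pm1}c,\pm)$ if this is defined, and to $(c,\mp)$ otherwise. This is a bijection, and it sends $(c_0,-)$ to $(c_0,+)$. Let the loop iterate it from $(c_0,+)$ until $(c_0,-)$ is reached. The indicator of all pairs $(c,\pm)$ is an invariant of the stated form. It gives the exact posterior if and only if the run is finite. ∎

## 6 Related Work

**Occupation Invariants.** The framework is due to [1,4]. The closest results are [2], where stability replaces the positivity check, and [3]. By [2, Theorem 10], a loop with loop-free body has a summable invariant only if its expected runtime is finite. These rules therefore cannot treat Program 1. Rules for lower bounds [21,22] and for almost-sure termination [23] work with expectations or martingales, and require certificates of that kind.

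**Recurrence of Markov Chains.** Popov [7] proves that an open Jackson network with balanced but no overloaded nodes is recurrent exactly when at most two nodes are balanced. This is the closest precedent for Corollary 1. Theorem 2 allows general boundary rules, finite control, signed candidates, several pole components and positive flux. Zero-drift reflected walks in the quadrant are classified in [24].

**Sources of the Techniques.** Bounded cycle decompositions and energy estimates for nonreversible chains appear in [8,9], and Theorem 1 adapts that method. The bounded-energy argument in Appendix A.4 is a form of the recurrence of expected crossing networks [10,11], combined with the method of random paths [12]. Induced chains on faces and their drifts come from [13]. The communication condition follows [14].

## 7 Conclusion

Exact inference with occupation invariants does not require finite expected runtime. Quadratic growth with matched descents suffices for every loop. For communicating counter loops, exactness of a split invariant can be decided from its poles.

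We do not know whether every rational occupation measure of a communicating loop with three or more counters is split. A positive answer would remove that hypothesis from Theorem 2. The criterion also does not cover unbounded increments or variables that only accumulate.

## A Proof of Theorem 2

Throughout, $C$ is a communicating counter loop. Then $\mathrm{OM}$ is finite everywhere and positive on $R$. The letter $c$ denotes small positive constants. Fix a smooth nonincreasing function $f$ with $f=1$ on $(-\infty,1]$ and $f=0$ on $[2,\infty)$. Interchanging sums gives

$$\langle TM,\chi\rangle=-\langle M,\Delta\chi\rangle\tag{5}$$

whenever $\chi$ is bounded and $M$ is summable on the states within distance $K$ of the support of $\chi$.

### A.1 Behaviour Far from the Boundary

For $A\subseteq\{1,\dots,d\}$, write states as $(x,y)$, where $x$ holds the coordinates in $A$. Let $R_A=\{y:(K,y)\in R\}$.

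The *free chain* of $A$ lives on $\mathbb Z^A\times\mathbb N^{A^c}$. At $(x,y)$ it uses the increments of the loop at $(K,y)$, and it stops if $y\notin R_A$. It agrees with the loop where $x\ge K$. Its $y$-component is a Markov chain with matrix $Q_A$, and $Q_\emptyset=Q$.

Apply communication at large $x$. It shows that the free chain is irreducible on $\mathbb Z^A\times R_A$, and that $Q_A$ joins $y,y'\in R_A$ within $L\|y-y'\|$ steps. Only finitely many transition probabilities occur. Together with Lemma 1, this gives:

- **(H)** If $M\ge0$ and $M\ge MQ_A$, then $M(y')\ge e^{-O(\|y-y'\|)}M(y)$ for $y,y'\in R_A$.
- **(P)** If $M\ge0$ is summable and nonzero with $M\le MQ_A$, then $M=MQ_A$ and $M$ is positive exactly on $R_A$. No transition leaves $R_A$, and $Q_A$ is positive recurrent there.

**Lemma 3.** *Let $a\ne0$ be a summable complex function, and let $|\zeta_i|=1$ for $i\in A$. Suppose that $\zeta^{-x}a(y)$ satisfies the stationarity equation of the free chain on its support. Then $\zeta=(1,\dots,1)$, and no transition of $Q_A$ leaves $R_A$.*

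*Proof.* By the triangle inequality, (P) applies to $y\mapsto|a(y)|$. So the triangle inequality is tight, and the argument of $\zeta^{-x}a(y)$ is constant along transitions. The free chain joins $(x,y)$ to $(x+e_i,y)$, hence $\zeta_i=1$. ∎

Suppose that the invariant $I$ has an expansion (1). The term with index $m$ has the coefficients

$$F_m(s_{(\operatorname{supp}m)^c})\prod_{m_i>0}\binom{s_i+m_i-1}{m_i-1}.$$

For $A\ne\emptyset$, let $H_A(x,y)$ be their sum over all $m$ with $\operatorname{supp}m\supseteq A$. For fixed $y$, it is a polynomial in $x$. Both $I-H_A$ and $g$ tend to zero as $x\to\infty$ in any interior direction. Passing to the limit in (†) shows that $H_A$ is stationary for the free chain. If $[\neg\varphi]\cdot I$ is summable, then $H_A$ vanishes for $y\notin R_A$.

For order at most two, we have $H_{\{i,j\}}(x,y)=F_{ij}(y)$ and

$$H_{\{i\}}(x,y)=x\,a_i(y)+b_i(y),\qquad a_i=F_{2e_i},\qquad b_i=a_i+F_i+\sum_{j\ne i}F_{ij}.$$

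In the last sum, $F_{ij}$ is read as a function that is constant in $y_j$. In particular $F_{ij}=F_{ij}Q_{\{i,j\}}$. We abbreviate $Q_{\{i\}}$ and $R_{\{i\}}$ to $Q_i$ and $R_i$.

**Lemma 4 (Balance).** *Let $I$ have order at most two and summable exit part. Then $\delta_A$ vanishes outside $A$ for each edge $A$. For each vertex $i$,*

$$\sum_{\text{edges }\{i,j\}}(\delta_{\{i,j\}})_j=-\mu_i,\qquad\text{where }\ \mu_i=\sum_ya_i(y)\,\delta(K,y)_i .$$

*Proof.* For the first claim, pair $F_A=F_AQ_A$ with the coordinate functions of $y$.

Comparing powers of $x$ in the stationarity equation of $H_{\{i\}}$ gives $a_i=a_iQ_i$. It also shows that $b_iQ_i-b_i$ is summable with mass $\mu_i$. Let $\chi_n(y)=f(\sum_ky_k/n)$. Then

$$\sum_{y\in R_i}b_i(y)\sum_{y'}Q_i(y,y')(\chi_n(y')-\chi_n(y))=\langle b_iQ_i-b_i,\chi_n\rangle\longrightarrow\mu_i .$$

On the left, the summable part of $b_i$ contributes $O(1/n)$. The term $F_{ij}$ contributes a Riemann sum in $y_j$, with limit $(\delta_{\{i,j\}})_j\int_0^\infty f'=-(\delta_{\{i,j\}})_j$. ∎

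The next lemma uses two published results.

- The coefficients of a rational series along a ray $s_0+np$ satisfy a nontrivial linear recurrence with polynomial coefficients. This follows from the closure of D-finite series under Hadamard products [15].
- If $z_{n+1}=A_nz_n$, the matrices $A_n$ converge, and no $z_n$ is zero, then $\lim\|z_n\|^{1/n}$ exists [16].

**Lemma 5 (Growth along Rays).** *Let $M$ be a rational series that is positive on a cell $s_0+\mathbb N^B$ and satisfies the inequality of (H) there. Then $\log M(s_0+p)=\rho(p)+o(\|p\|)$ for a Lipschitz, positively homogeneous function $\rho$.*

*Proof.* Fix $p\in\mathbb N^B\setminus\{0\}$ and put $b_n=M(s_0+np)$. For fixed $k$, the ratio $b_{n+k}/b_n$ is bounded above and away from zero. Dividing the recurrence by its highest power of $n$ gives

$$\sum_{k\le r}\alpha_kb_{n+k}=o(b_n),\qquad\alpha_r\ne0,$$

which forces $r\ge1$. The second result applies to $z_n=(b_n,\dots,b_{n+r-1})$. So $\rho(p)=\lim n^{-1}\log b_n$ exists.

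This limit is homogeneous, and it is finite and Lipschitz by (H). It therefore extends to real $p\ge0$. Again by (H), convergence of $n^{-1}\log M(s_0+\lfloor np\rfloor)$ at rational $p$ implies uniform convergence on bounded sets. ∎

### A.2 Two Energy Estimates

Let $I\ge0$ be an invariant with flow $J$. For $v\colon R\to\mathbb R$ and $B\subseteq S$, put

$$\mathcal E_v(B)=\sum_{s\in B\cap R}\sum_{t\in R}J(s,t)(v(s)-v(t))^2 .$$

Running states $s,t$ at bounded distance are joined by a path of bounded length. Each transition on it has flow at least $cI(s)$. Hence

$$I(s)(v(s)-v(t))^2=O\big(\mathcal E_v(\text{a ball of bounded radius around }s)\big).\tag{6}$$

For the rest of A.2, assume Condition 1. If $A$ is an edge or an isolated vertex, then $F_A\ge0$, being a limit of values of $I$. So (P) applies to it. Fix $y_A\in R_A$. Then $I(x,y_A)$ is bounded away from zero for $x\ge K$: it tends to $F_A(y_A)>0$ as $\min x\to\infty$, and (H) covers the remaining $x$.

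A *patch of size $W$* for an edge $A$ is a set of one of two kinds:

- a square $\{(x,y):x\in\square\}$, with $y\in R_A$ fixed and $\square\subseteq[K,\infty)^A$ of side $\Theta(W)$;
- a segment $\{(x,y):x\in U\}$ along some $i\in A$, with $y\in R_i$ fixed and $U\subseteq[K,\infty)$ an interval of length $\Theta(W)$.

**Lemma 6 (Comparison).** *Take two patches of size $W$ for one edge, at distance $O(W)$, at least one of them a square. Let $s,t$ be independent and uniform in them. Then $\mathbb E|v(s)-v(t)|=O(\mathcal E_v(B)^{1/2})$, where $B$ is a bounded-radius neighbourhood of their bounding box. The constants may depend on the fixed values $y$.*

*Proof.* Move $s$ and $t$ by bounded steps into the plane $\{(x,y_A):x\ge K\}$. Join them there by an L-shaped lattice path, which leaves a segment perpendicularly. There are $O(W^2)$ possible steps, and each is used with probability $O(1/W)$. Apply Cauchy–Schwarz and (6). ∎

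**Lemma 7 (Averaging).** *Let $\Gamma$ be a component and $v\colon R\to[-1,1]$. Let $\chi$ be a smooth function on $[0,\infty)^d$ with first derivatives $O(1/W)$ and second derivatives $O(1/W^2)$. Let $B$ have diameter $O(W)$ and contain all states within distance $W$ of the support of $\nabla\chi$. Then, for large $W$,*

$$\langle vI_\Gamma,\Delta\chi\rangle=\sum_{\text{edges }A\subseteq\Gamma}\ \sum_{x\ge K}v(x,y_A)\,\delta_A\cdot\nabla\chi(x,0)+O\Big(\mathcal E_v(B)^{1/2}+\sum_{s\in B\cap R}\omega(s)|v(s)|+\frac1W\Big),$$

*where*

$$\omega(s)=W^{-2}\sum_{\text{edges }A\subseteq\Gamma}e^{-c\|s_{A^c}\|}+W^{-1}\sum_{i\in\Gamma}e^{-c\|s_{\{i\}^c}\|}.$$

*Moreover $\omega(B)=O(1)$.*

*Proof.* The last claim follows from the diameter bound. On $R$ we have $\Delta\chi=\delta\cdot\nabla\chi+O(W^{-2})$, and $\Delta\chi$ vanishes outside $B$. The terms $F_i$ and the Taylor remainder are absorbed by $\omega$. For each edge $A=\{i,j\}$ it remains to treat

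$$\sum_{(x,y)\in R}F_A(y)\,v(x,y)\,\delta(x,y)\cdot\nabla\chi(x,y).\tag{7}$$

*Paths.* Join each $y\in R_A$ to $y_A$ by a sequence $y^0,y^1,\dots$ in $R_A$ with $O(1+\|y\|)$ bounded steps. Follow the straight segment to the corner of the cell of $y$, then jump to $y_A$.

Apply Lemma 5 to $F_A$. Since $\rho\le0$ is homogeneous, $F_A(y^k)\ge F_A(y)e^{-o(\|y\|)}$. As $F_A$ decays exponentially,

$$\sum_{y\in R_A}F_A(y)\sum_kF_A(y^k)^{-1/2}<\infty .\tag{8}$$

*Good pairs.* Call $(x,y)$ *good* if $1+\|y\|\le\varepsilon\min(x_i,x_j,W)$, for a small fixed $\varepsilon<1/K$. For all other pairs,

$$F_A(y)=O\big(e^{-c\|y\|}(e^{-cx_i}+e^{-cx_j}+e^{-cW})\big).\tag{9}$$

Their contribution to (7) thus lies within the stated error.

For good pairs, $\delta(x,y)=\delta(K,y)$. Replacing $\nabla\chi(x,y)$ by $\nabla\chi(x,0)$ changes it by $O(\|y\|/W^2)$, which is absorbed by $\omega$. Also $I(x,y^k)\ge F_A(y^k)/2$ if $\varepsilon$ is small. This holds because $I(x,y^k)-F_A(y^k)=O(e^{-c\min x})$, whereas $F_A(y^k)\ge e^{-O(1+\|y\|)}$ by (H).

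*Replacing $v$.* Fix $y$, and sum over the $O(W^2)$ values of $x$ with $(x,y)$ good and $\nabla\chi(x,0)\ne0$. Cauchy–Schwarz and (6) give

$$\sum_x|v(x,y)-v(x,y_A)|=O\Big(W\,\mathcal E_v(B)^{1/2}\sum_kF_A(y^k)^{-1/2}\Big).$$

By (8), replacing $v(x,y)$ by $v(x,y_A)$ costs $O(\mathcal E_v(B)^{1/2})$ in total. Finally, restore the pairs with $x\ge K$ that are not good, using (9) again. Summing over $y$ produces $\delta_A$. ∎

### A.3 Sufficiency

Assume Conditions 1–4.

**Step 1: $I$ is nonnegative.** Let $A$ be an edge or an isolated vertex. Then $F_A=F_AQ_A$. By (P), each of $F_A^+$ and $F_A^-$ is either zero or positive exactly on $R_A$. Condition 2 gives $F_A^-=0$.

Let the vertex $i$ lie on an edge $A=\{i,j\}$. Then $b_i=b_iQ_i$, and $b_i^-\le F_i^-$ is summable. By (P), either $b_i\ge0$ or $b_i<0$ throughout $R_i$. The latter is impossible, since $b_i$ tends to $F_A$ as $y_j\to\infty$. So $b_i\ge0$ for every $i$, with $b_i=0$ for non-vertices.

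If $s_i$ is the largest coordinate of $s$, then $I(s)=b_i(s_{\{i\}^c})+O(e^{-c\|s\|})$. Hence $I^-$ is summable. Some transition leaves $R$, so (P) for $Q$ gives $I^-=0$.

**Step 2: The error has finite energy.** Take $u$ from Lemma 2, and put $v=u^2$, $\ell(s)=w\cdot s$ and $\psi_n=f(\ell/n)$. Note that $\mathcal E_v\le4\mathcal E_u$.

Apply Lemma 7 with $\chi=\psi_n$, $W=cn$ and $B_n=\{n/2\le\ell\le3n\}$. The main terms vanish by Condition 3, and $F_0$ contributes $O(1/n)$. With $e(n)=1+\mathcal E_u(\{\ell\le n\})$, inequality (2) yields

$$e(n)\le\kappa\,e(6n)^{1/2}$$

for a constant $\kappa$ and all large $n$. Iteration gives $e(n)\le\kappa^2e(6^kn)^{2^{-k}}$. Condition 1 implies $e(n)=O(n^2)$, so letting $k\to\infty$ gives $e(n)\le\kappa^2$. Thus $\mathcal E_v(S)<\infty$.

**Step 3: $\limsup_n\langle vI_\Gamma,\Delta\psi_n\rangle\le0$ for every component $\Gamma$.**

Suppose first that $\Gamma$ has an edge. For each of its edges $A$, cover $\{x\ge K:n/3\le w_A\cdot x\le3n\}$ by boundedly many grid squares of side $cn$. For small $c$, they have distance $\Theta(n)$ from the origin, so the energy near them tends to zero.

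By Lemma 6, the means of $v(\cdot,y_A)$ on neighbouring squares differ by $o(1)$. Edges that share a vertex are compared through a segment along that vertex. As $\Gamma$ is connected, all these means are $\bar v_n+o(1)$ for a single number $\bar v_n\in[0,1]$.

Lemma 6 further shows that the mean of $|v-\bar v_n|$ tends to zero on the corresponding squares and segments, for every fixed $y$. Dominated convergence in $y$ gives $\sum_{B_n\cap R}\omega\,|v-\bar v_n|\to0$. (States with $\min x<K$ carry only $O(1/n)$ of the edge part of $\omega$.) Now Lemma 7 for $v-\bar v_n$, together with (5), gives

$$\langle vI_\Gamma,\Delta\psi_n\rangle=-\bar v_n\operatorname{flux}(\Gamma)+o(1).$$

Suppose next that $\Gamma=\{i\}$. Finite energy and (6) imply $v(x,y)-v(x,y_\Gamma)\to0$ as $x\to\infty$, for each $y\in R_i$. Taylor's formula and dominated convergence give

$$\langle vI_\Gamma,\Delta\psi_n\rangle=\frac{\beta}{n}\sum_{x\ge K}v(x,y_\Gamma)f'(w_ix/n)+o(1),\qquad\beta=\sum_yF_i(y)\,w\cdot\delta(K,y).$$

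The same formula for $v=1$, compared with (5), shows that $\beta=w_i\operatorname{flux}(\Gamma)\ge0$. The claim follows from $f'\le0$.

By Step 3 and (2), $I=\mathrm{OM}$ on $E$. As noted after Theorem 2, this gives $I=\mathrm{OM}$. ∎

### A.4 Necessity

Assume that $I=\mathrm{OM}$ is rational. Its exit part is a rational measure of finite mass, and hence stable.

**Step 1: Cutoffs of bounded energy.** For finite $\Lambda\subseteq R$, let $I_\Lambda$ count the expected visits before the run is first outside $\Lambda$. Put $u=I_\Lambda/I$ on $\Lambda$, and $u=0$ elsewhere. Then $0\le u\le1$, and $u\uparrow1$ on $R$ as $\Lambda\uparrow R$. Also $uI\le g+(uI)Q$, with equality on $\Lambda$. Expanding the square gives

$$\mathcal E_u(S)\le\sum_{s,t}J(s,t)(u(s)-u(t))^2=\langle g,2u-u^2\rangle\le\operatorname{mass}(g).\tag{10}$$

Consider a random infinite self-avoiding sequence in $R$ with bounded steps, starting in a finite set. We claim that

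$$\sum_s\Pr(s\text{ is visited})^2/I(s)=\infty .\tag{11}$$

The expected variation of $u$ along the sequence is at least the expected initial value of $u$, which tends to $1$ as $\Lambda\uparrow R$. The steps from any fixed finite set contribute $o(1)$. If the sum in (11) were finite, the steps outside a large finite set would contribute arbitrarily little, by Cauchy–Schwarz, (6) and (10). This proves (11).

Apply Lemma 5 to $I$ on a running cell. An integer ray with $\rho(p)>0$ would violate (11). Thus $\rho\le0$, and $I$ converges on the open unit polydisc. Its reduced denominator has no zero there, and the same holds for its restrictions to cells.

**Step 2: With at most two counters, $I$ is split.** The restriction of $I$ to a cell with at most one unbounded coordinate has a univariate denominator. So it suffices to treat two counters $A=\{1,2\}$, with $R_A$ finite and nonempty.

Let $\mathbf b$ be the row vector of the series $\sum_{x\ge K}I(x,y)X^x$, for $y\in R_A$. Let $\mathsf P(X_1,X_2)$ be the Laurent matrix of the increments of the free chain on $R_A$. By (†), $\mathbf b(1-\mathsf P)$ is split up to a monomial factor. By Lemma 3, $\det(1-\mathsf P)$ has no zero on the unit torus, except possibly $(1,1)$.

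Suppose that $\mathbf b$ is not split. Then some irreducible complex factor $D$ of its reduced denominators involves both variables and has a zero in the closed bidisc. By Cramer's rule, $D$ divides the numerator of $\det(1-\mathsf P)$. By Step 1, $D$ has no zero in the open bidisc.

If $D(\xi,\eta)=0$ with $|\xi|=1>|\eta|$, Hurwitz's theorem gives $D(\xi,\cdot)\equiv0$, contrary to the choice of $D$. The same holds with the variables exchanged. So the zero lies on the torus. By Lemma 3 it is $(1,1)$, and $\mathsf P(1,1)$ is stochastic.

Let $Z\in\mathbb Z^2$ be the displacement of the free chain between successive visits to a fixed $y_0\in R_A$, and put $G(z)=\mathbb Ee^{z\cdot Z}$. Delete the row and column of $y_0$ from $\mathsf P$ to obtain $\mathsf P'$. Near $z=0$,

$$\det(1-\mathsf P(e^z))=(1-G(z))\det(1-\mathsf P'(e^z)),$$

and the last factor is nonzero. Hence $D(e^z)$ vanishes on a local branch of $\{G=1\}$ at $0$.

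The support of $Z$ generates $\mathbb Z^2$ as a semigroup. So $\Sigma=\mathbb EZZ^\top$ is positive definite, and $G\to\infty$ at real infinity. In each of the following cases we find a zero of $D(e^z)$ with $\operatorname{Re}z_1,\operatorname{Re}z_2<0$, which is a contradiction. Put $\nu=\mathbb EZ$. If $\nu\ne0$, choose $p\in(0,\infty)^2$ with $p\cdot\nu\ne0$. In that case $\{G=1\}$ has a single, smooth branch at $0$.

- *Case $\nu=0$.* There are two smooth branches, each tangent to a line $z_1=\lambda z_2$ with $\lambda\notin\mathbb R$. Each contains points with both real parts negative.
- *Case $p\cdot\nu<0$.* Solve $G(-rp+\mathrm i\theta\nu^\perp)=1$ for $r$. The implicit function theorem gives $r=\theta^2(\nu^\perp)^\top\Sigma\nu^\perp/(2|p\cdot\nu|)+O(\theta^3)$. So $\operatorname{Re}r>0$ for small real $\theta\ne0$.
- *Case $p\cdot\nu>0$.* For real $z$, the value $G(z)$ is finite exactly where $\mathsf P'(e^z)$ has spectral radius below $1$. This set is open, and $G$ is analytic on it. So $\{G\le1\}$ is compact and convex, and $G(-rp)<1$ for small $r>0$. Its boundary is therefore a connected analytic curve through $0$ and through some $-rp$ with $r>0$. The function $D(e^z)$ vanishes on an arc of this curve, hence on all of it.

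**Step 3: $I$ has an expansion of order at most two.** Now $I$ is split in both cases of the theorem. By Step 1, we may take all roots of the $p_i$ on the unit circle.

Suppose that $I$ has a pole along $X_i=\zeta_i\ne1$. Take its leading Laurent coefficient there. Repeat this in further variables as long as a pole on the unit circle remains. We obtain $A\ni i$, a point $\zeta$, and a stable complex series $a\ne0$ in the remaining variables.

Apply the same operations to (†), using (3). They annihilate $g$ and all cells that are bounded in a coordinate of $A$. They commute with restrictions in the other coordinates. Thus $\zeta^{-x}a(y)$ is stationary for the free chain, contradicting Lemma 3. So $I$ has an expansion.

Suppose that its order is $k\ge3$, attained at $m$. Put $A=\operatorname{supp}m$ and choose $y$ with $F_m(y)\ne0$. Then $H_A(\cdot,y)$ has degree $k-|A|$, and $y\in R_A$. Since $I\ge0$, we get $I(x,y)\ge c\|x\|^{k-|A|}$ for large $x$ in some open cone.

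Take the sequence $(\lfloor n\xi\rfloor,y)$, $n\ge n_0$, with $\xi$ uniform in a small ball of this cone whose points have entries above $1$. It visits $(x,y)$ with probability $O(\|x\|^{1-|A|})$. The sum in (11) is then $O(\sum_rr^{1-k})<\infty$, a contradiction.

**Step 4: Condition 4.** Let $\chi$ be the indicator of $\{\sum_{i\in\Gamma}s_i>\sum_{i\notin\Gamma}s_i\}$. Then $I-I_\Gamma$ is summable near the support of $\chi$, and $I_\Gamma$ is summable near the support of $1-\chi$. In particular, $\chi$ changes finitely often in expectation along a run.

Freeze runs when they exit. The expected value of $\chi$ after $n$ steps tends to $\langle g,\chi\rangle+\langle I,\Delta\chi\rangle$. This limit is at least $\langle[\neg\varphi]\cdot I,\chi\rangle$. Therefore

$$0\le\langle TI,\chi\rangle+\langle I,\Delta\chi\rangle=\langle TI_\Gamma,\chi\rangle+\langle I_\Gamma,\Delta\chi\rangle=\operatorname{flux}(\Gamma).$$

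The two equalities use (5), first for $I-I_\Gamma$ and $\chi$, then for $I_\Gamma$ and $1-\chi$.

**Step 5: Conditions 1 and 2.** Suppose that $a_i\ne0$. Both $a_i$ and the $F_A$ of edges are nonnegative, because $I$ is. So (P) applies to them.

*(a) Every edge $A=\{i,j\}$ has $(\delta_A)_j<0$.* Fix $y_0\in R_A$. Let $Z$ be the displacement of $x_j$ during an excursion of the free chain from $y_0$, and $N$ the length of that excursion. Then $\mathbb EZ=(\delta_A)_j/F_A(y_0)$, and $Z$ is not almost surely zero.

Suppose that $\mathbb EZ\ge0$. Choose $\theta>0$ such that $a_ie^{\theta x_j}$ is summable. Then $\mathbb Ee^{\theta Z}>1$, so $\lambda:=\mathbb E[e^{\theta Z};N\le n]>1$ for some $n$.

Tilt the law of $Z$ by the weight $\lambda^{-1}e^{\theta Z}[N\le n]$. The tilted mean is positive, because the truncated moment generating function is convex and at most $1$ at zero. So the tilted walk stays strictly above its start with some probability $c>0$.

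Start $Q_i$ at $o=(K(n+1),y_0)$. Excursions of length at most $n$ from this level or above stay in $\{x_j\ge K\}$. The ratio $a_i(z)/a_i(o)$ is the expected number of visits to $z$ before returning to $o$. Hence

$$\sum_z\frac{a_i(z)}{a_i(o)}\,e^{\theta(z_j-o_j)}\ge c\sum_{k\ge1}\lambda^k=\infty,$$

contrary to the choice of $\theta$.

*(b) We have $\mu_i\le0$.* Otherwise, the ergodic theorem gives $x\to+\infty$ almost surely in the free chain of $\{i\}$. Fix $y_0\in R_i$. For all large $n$, the loop started at $(n,y_0)$ then never returns with probability at least $c$. Thus $I(n,y_0)\le\operatorname{mass}(g)/c$, whereas $I(n,y_0)\sim n\,a_i(y_0)$.

*(c) The flux is negative.* By (a), (b) and Lemma 4, the vertex $i$ is isolated. So $b_i$ is summable, and $I_{\{i\}}$ agrees on $S$ with $H=xa_i+b_i$.

For a function $M$ on $\mathbb Z\times R_i$, let $\Psi_n(M)$ be its net flow in the free chain from $\{x\le n\}$ to $\{x>n\}$. By stationarity and (5), $\Psi_n(H)=\operatorname{flux}(\{i\})$ for all $n$.

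We have $H^+\le H^+Q$ in the free chain, so $\Psi_n(H^+)$ is nonincreasing in $n$. It is not constant: $H$ takes both signs, so some transition leads from $\{H>0\}$ to $\{H\le0\}$, and the inequality is strict at its target.

For $x\le0$ we have $H^+\le|b_i|$, and for $x\ge0$ we have $H^-\le|b_i|$. By dominated convergence, $\Psi_n(H^+)$ tends to $0$ as $n\to-\infty$ and to $\operatorname{flux}(\{i\})$ as $n\to+\infty$. So the flux is negative, contradicting Step 4.

Hence all $a_i$ vanish, which is Condition 1. Condition 2 follows from $I\ge0$.

**Step 6: Condition 3.** We first find $w>0$ with $w\cdot\delta_A\ge0$ for all edges. Suppose there is none. We construct points $q_k\ne0$ and edges $A_k$ such that $q_k$ and $q_{k+1}$ lie in the closed quadrant of $A_k$, and

$$q_k-q_{k+1}\in(0,\infty)\,\delta_{A_k},\qquad\|q_k\|=\Theta(\lambda^k)\ \text{ for some }\lambda>1 .$$

If some $\delta_A\ne0$ has no positive entry, take $A_k=A$ and $q_k=-2^k\delta_A$.

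Otherwise, the only constraints come from drifts $\delta_A=\beta e_j-\alpha e_i$ with $\alpha,\beta>0$. They read $\log w_i-\log w_j\le\log(\beta/\alpha)$. Since these difference constraints are infeasible, some directed cycle of arcs $i\to j$ has $\prod\beta/\alpha<1$. Traverse it backwards repeatedly, passing from $re_j$ to $r(\alpha/\beta)e_i$. In both cases, if $A_k\ne A_{k+1}$, then $q_{k+1}$ lies on their common axis.

Let $u$ be a cutoff from Step 1, and $\eta$ a smooth probability density supported in $[1,2]^2$. For $p$ in the quadrant of $A$, define

$$\bar u_A(p,W)=W^{-2}\sum_xu(x,y_A)\,\eta\Big(\frac{x-p}W\Big).$$

The weights in this average sum to $1+O(1/W)$. Put $\chi(x,y)=\eta((x-p)/W)\,f(\sum_ky_k/W)$.

From $uI\le g+(uI)Q$ we get $\langle uI,\Delta\chi\rangle\ge-\langle g,\chi\rangle\ge-O(1)$. In Lemma 7, only the edge $A$ has a nonzero main term, and the error is $O(1)$ by (10). So $\langle uI,\Delta\chi\rangle=-W^2\delta_A\cdot\nabla_p\bar u_A+O(1)$. Uniformly in $p$ and $\Lambda$, it follows that

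$$\delta_A\cdot\nabla_p\bar u_A(p,W)\le O(W^{-2}).\tag{12}$$

For large $n$, put $r_k=n\|q_k\|$, $W_k=r_k^{3/4}$ and

$$h_k=\int_1^2\bar u_{A_k}(tnq_k,W_k)\,dt .$$

By (12), moving the argument from $tnq_k$ to $p=tnq_{k+1}$ lowers $\bar u_{A_k}$ by at most $O(r_k^{-1/2})$.

At $p$, switch from $(A_k,W_k)$ to $(A_{k+1},W_{k+1})$. Apply Lemma 6, through a segment along the common axis if the edges differ. The average changes by $O(\mathcal E_u(B_p)^{1/2}+1/W_k)$, where $B_p$ is a ball of radius $O(W_k)$ around $p$. Each state lies in $B_p$ only for a set of $t$ of measure $O(W_k/r_k)$. By (10) and Cauchy–Schwarz,

$$h_k\le h_{k+1}+O(r_k^{-1/8}).$$

Since $u$ has finite support, $h_k=0$ for large $k$. Summing gives $h_0=O(n^{-1/8})$, uniformly in $\Lambda$. But $h_0\to1+O(1/W_0)$ as $\Lambda\uparrow R$, which is a contradiction for large $n$. So the vector $w$ exists.

Finally, apply Lemma 7 to $v=1$ and $\psi_n(s)=f(w\cdot s/n)$. With (5), this gives

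$$\sum_{\text{edges }A}(w\cdot\delta_A)\,\frac1n\sum_{x\ge K}f'(w_A\cdot x/n)=-\langle TI,\psi_n\rangle+O(1)=O(1).$$

Each factor $\frac1n\sum_xf'(w_A\cdot x/n)$ is at most $-cn$, and each $w\cdot\delta_A$ is nonnegative. Hence $w\cdot\delta_A=0$ for all edges, which is Condition 3. ∎
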